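\documentclass{article}

\usepackage{fullpage}
\usepackage[skip=5pt]{parskip}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=cyan,citecolor=cyan]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\toas}{\stackrel{\text{\tiny a.s.}}{\longrightarrow}}
\newcommand{\tod}{\stackrel{\text{\tiny d}}{\longrightarrow}}

\title{\huge\textsc{A Short Proof of the Limit Theorems}\\
\textsc{for a Poisson Model of Urban Mobility}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent\rule{\textwidth}{0.4pt}\\[5pt]
\textbf{Abstract.} This paper gives an elementary proof of the limit theorems for the maximum likelihood estimator in the urban mobility model of Aza\"{\i}s, Marion and Patout. For positive, continuous, linearly independent attendance functions and a nonzero vector of subpopulation sizes, the estimator is eventually unique and strongly consistent as the number of randomly placed counters grows. It is asymptotically Gaussian exactly when all the sizes are positive. Otherwise, the limit is a Gaussian vector projected onto a cone. These results follow from one exact identity for the score, borrowed from Owen's work on empirical likelihood, with no Taylor expansion and no uniform law of large numbers.\\[3pt]
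\noindent\rule{\textwidth}{0.4pt}

\section{Introduction}

Many cities monitor walking and cycling with automatic counters. These devices tell planners how many people use a street, but not why they travel. Aza\"{\i}s, Marion and Patout \cite{amp} recover the purposes of trips by modeling each count as a Poisson variable whose mean combines known spatio-temporal profiles, one for each type of journey. The coefficients of the combination are the numbers of trips of each type. Their main statistical result is that the Maximum Likelihood Estimator (MLE) of these numbers is consistent and asymptotically normal when counters become numerous.

In this article, we look for the most direct route to that result. The proof in \cite[Appendix~A]{amp} first studies the expected log-likelihood. It then applies the Glivenko-Cantelli property to the gradient and to the Hessian, and confines the MLE to a small ball. For normality it appeals to \cite[Theorem~5.39]{vdv}, which itself rests on empirical process theory.

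A lighter approach exploits concavity \cite{haberman,hjort,niemiro}, and is also available under constraints \cite{brunel}. In the particularly short version of Hjort and Pollard \cite{hjort}, it has three ingredients: a quadratic expansion with a controlled remainder, a lemma turning pointwise convergence of random convex functions into locally uniform convergence, and a lemma comparing the minimizers of nearby functions. Almost sure convergence requires a separate argument.

A third family of proofs, going back to Cram\'er \cite{cramer}, controls the variation of the Hessian near the true parameter. Its modern versions bound the estimation error by the score at that parameter, using a fixed point theorem \cite{kuchibhotla} or integrating an inequality on third derivatives \cite{ostrovskii}.

We also bound the error by the score, but need none of these intermediate results. In this model, the formula
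\begin{equation}\label{eq:fraction}
\frac{1}{1+t}=1-\frac{t}{1+t}
\end{equation}
rewrites the likelihood equation, without remainder, as $Bh=S$. Here $h$ is the estimation error, $S$ is a centered sample mean, and $B$ is a Gram matrix with explicit weights. A lower bound on the weights gives consistency. The weights then tend to one, which gives normality. The ordinary law of large numbers and central limit theorem are applied only at the true parameter.

The device is due to Owen, who uses it to bound the Lagrange multiplier of empirical likelihood (\cite{owen90}, see also \cite[Chapter~11]{owen01}). This is the earlier argument closest to ours. Our contribution is to observe that the Poisson score has the same form, that a one-sided optimality condition suffices, so that the nonnegativity constraints cause no difficulty, and that the same matrix yields both almost sure convergence and the limit law.

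One point of the original statement needs correction. In \cite{amp}, the true vector is only assumed to be nonzero. We prove uniqueness and consistency in that generality. However, the Gaussian limit and the exact asymptotic level of the confidence ellipsoids are false as soon as one coordinate vanishes. We prove them in every other case, and obtain the correct limit in this one. Limits of that form are classical for parameters on a boundary \cite{chernoff,geyer,self}; see \cite{brunel,lee} for recent treatments.

Section~\ref{sec:setting} recalls the notation and introduces a small guiding example. Section~\ref{sec:model} gives the assumptions and states the results. The complete proof of the theorem of \cite{amp} is in Appendices~\ref{app:score} to~\ref{app:normal}. Appendices~\ref{app:boundary} and~\ref{app:vanishing} deal with empty subpopulations and with attendance functions that may vanish.

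\section{Setting of the problem}\label{sec:setting}

\subsection{From counts to subpopulation sizes}

We keep the notation of \cite{amp}. Trips take place in a compact metric space $\mathcal{E}$, during time steps $i\leq I$, and are sorted into journey types $k\leq K$. The unknown is the vector $N=(N_k)_{k\leq K}$ of \textit{subpopulation sizes}, where $N_k$ is the number of trips of type $k$. It ranges over $\RR_+^K=[0,\infty)^K$.

The \textit{attendance function} $a_k(i,x)$ is known. It represents the chance that one trip of type $k$ crosses location $x$ during step $i$. With $a(i,x)=(a_k(i,x))_{k\leq K}$, the count $n(i,x)$ of a counter placed at $x$ thus has mean $\langle N,a(i,x)\rangle$.

\subsection{Guiding example: definition}\label{ss:example}

Take two time steps, morning and evening, and two journey types, one favoring each step. Their attendance does not depend on the location,
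\begin{equation*}
a(1,x)=\left(\tfrac12,\tfrac14\right),\qquad a(2,x)=\left(\tfrac14,\tfrac12\right).
\end{equation*}
We will use this example to see what happens on a day when nobody makes the second journey.

\section{Statistical model}\label{sec:model}

\subsection{Likelihood and assumptions}

The counter locations $x_1,x_2,\dots$ are drawn independently from a probability distribution $f_c(x)dx$ on $\mathcal{E}$. Given the locations, the counts $n(i,x_j)$ are independent Poisson variables with means $\langle N,a(i,x_j)\rangle$. The MLE $\widehat{N}_J$ based on $J$ counters maximizes, over $\nu\in\RR_+^K$, the likelihood
\begin{equation}\label{eq:likelihood}
\mathcal{L}_J(\nu):=\prod_{j=1}^J f_c(x_j)\prod_{i=1}^I
e^{-\langle\nu,a(i,x_j)\rangle}\,\frac{\langle\nu,a(i,x_j)\rangle^{n(i,x_j)}}{n(i,x_j)!}.
\end{equation}
When there is no unique maximizer, $\widehat{N}_J$ may be defined by any measurable convention. We make the following assumptions.
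\begin{itemize}
\item[(A1)] The functions $a_k(i,\cdot)$ are continuous and strictly positive on $\mathcal{E}$, and $N\in\RR_+^K\setminus\{0\}$.
\item[(A2)] The functions $a_k$ are linearly independent: if $\langle w,a(i,x)\rangle=0$ for every $i$ and for $f_c(x)dx$-almost every $x$, then $w=0$.
\end{itemize}
These are the hypotheses of \cite{amp}, with independence written in the form used in its Appendix~A.2. By continuity, (A2) is ordinary linear independence whenever every nonempty open set has a positive probability of receiving a counter, as for a positive density on a segment or a street network.

\subsection{Asymptotic results for many counters}\label{ss:results}

Unless stated otherwise, (A1) and (A2) are in force, and limits are taken as $J\to\infty$. The proofs are in Appendix~\ref{app:main}.

\textit{Uniqueness and consistency.} Almost surely, the likelihood has exactly one maximizer for all large $J$, and
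\begin{equation}\label{eq:consistency}
\widehat{N}_J\toas N.
\end{equation}

\textit{Asymptotic normality and confidence regions.} The Fisher information of one counter is the positive definite matrix
\begin{equation}\label{eq:fisher}
\FI=\FI(N):=\sum_{i=1}^I\int_{\mathcal{E}}\frac{a(i,x)a(i,x)^\top}{\langle N,a(i,x)\rangle}f_c(x)dx.
\end{equation}
If $N_k>0$ for every $k$, then
\begin{equation}\label{eq:clt}
\sqrt{J}\,(\widehat{N}_J-N)\tod Z\sim\mathcal{N}(0,\FI^{-1}).
\end{equation}
Write $\norm{w}_\FI^2:=w^\top\FI w$, fix $\varepsilon\in(0,1)$, and let $q$ be the $(1-\varepsilon)$-quantile of the $\chi^2_K$ distribution. Under the same condition on $N$,
\begin{equation}\label{eq:ellipsoid}
\PP\left(J\norm{\widehat{N}_J-N}_\FI^2<q\right)\longrightarrow1-\varepsilon.
\end{equation}

\textit{Empty subpopulations.} If $N_k=0$ for some $k$, the $k$-th coordinate of $\widehat{N}_J-N$ is never negative, so \eqref{eq:clt} cannot hold. Let $\Pi$ be the projection, for the norm $\norm{\cdot}_\FI$, onto the closed convex cone
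\begin{equation*}
T:=\{g\in\RR^K:\ g_k\geq0\text{ whenever }N_k=0\}.
\end{equation*}
In this case, still with $Z\sim\mathcal{N}(0,\FI^{-1})$, the statements \eqref{eq:clt} and \eqref{eq:ellipsoid} are replaced by
\begin{equation}\label{eq:boundary}
\sqrt{J}\,(\widehat{N}_J-N)\tod\Pi(Z),\qquad
\liminf_{J\to\infty}\PP\left(J\norm{\widehat{N}_J-N}_\FI^2<q\right)>1-\varepsilon.
\end{equation}

\textit{Vanishing attendance.} If $N_k>0$ for every $k$ and (A2) holds, then uniqueness and \eqref{eq:consistency}--\eqref{eq:ellipsoid} remain true with (A1) weakened to the condition that the $a_k(i,\cdot)$ are nonnegative and integrable for $f_c(x)dx$. We then read $0^0=1$ in \eqref{eq:likelihood} and $0/0=0$ in \eqref{eq:fisher}. This is useful because the attendance functions constructed in \cite[Section~5]{amp} vanish at both ends of the street when origins and destinations have densities.

\subsection{Guiding example: an empty subpopulation}

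The example of Subsection~\ref{ss:example} with $N=(4,0)$ satisfies (A1) and (A2). Formula \eqref{eq:fisher} gives
\begin{equation*}
\norm{z}_\FI^2=\tfrac{3}{16}(z_1+z_2)^2+\tfrac{3}{32}z_2^2,
\end{equation*}
so $\Pi(z)=z$ if $z_2\geq0$, and $\Pi(z)=(z_1+z_2,0)$ otherwise. The second coordinate of the limit $\Pi(Z)$ is therefore zero with probability $1/2$. Moreover, $\norm{\Pi(Z)}_\FI^2=\xi_1^2+\max(\xi_2,0)^2$ for independent standard Gaussian variables $\xi_1$ and $\xi_2$. Its law is the equal mixture of $\chi^2_1$ and $\chi^2_2$, and the ellipsoid of nominal level $95\%$ has asymptotic coverage close to $96.8\%$.

\section*{Concluding remarks}

The limit theory of this model reduces to that of two sample means, because the expected counts are linear in the subpopulation sizes. Randomness enters the proof only through the three limits \eqref{eq:limits} below. A natural next step is to establish such limits for counters that are correlated because they record the same travelers. The EM algorithm and the transport equations of \cite{amp} are separate matters, which we have not revisited.

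\appendix
\section{Proof of the asymptotic results}\label{app:main}

We write $\norm{\cdot}$ for the Euclidean norm and $\preceq$ for the usual order on symmetric matrices. Sums over $i,j$ run over $i\leq I$ and $j\leq J$.

\subsection{An exact formula for the score}\label{app:score}

Set $n_{ij}:=n(i,x_j)$, $a_{ij}:=a(i,x_j)$ and $u_{ij}:=a_{ij}/\langle N,a_{ij}\rangle$. By (A1) and compactness, $\norm{u_{ij}}\leq C$ for a deterministic constant $C$. For $\nu\in\RR_+^K\setminus\{0\}$, and up to a term free of $\nu$, the function $J^{-1}\log\mathcal{L}_J$ equals
\begin{equation*}
\ell_J(\nu):=\frac1J\sum_{i,j}\big\{n_{ij}\log\langle\nu,a_{ij}\rangle-\langle\nu,a_{ij}\rangle\big\}.
\end{equation*}
Consider
\begin{equation*}
S_J:=\nabla\ell_J(N)=\frac1J\sum_{i,j}\big(n_{ij}-\langle N,a_{ij}\rangle\big)u_{ij},
\qquad
H_J:=\frac1J\sum_{i,j}n_{ij}\,u_{ij}u_{ij}^\top.
\end{equation*}
Both are averages over $j$ of independent and identically distributed terms. Given $x_j$, the $n_{ij}$ are independent, with mean and variance $\langle N,a_{ij}\rangle$. Hence the terms of $S_J$ are centered with covariance matrix \eqref{eq:fisher}, which is thus the Fisher information, and those of $H_J$ have mean $\FI$. The strong law of large numbers and the central limit theorem give
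\begin{equation}\label{eq:limits}
S_J\toas0,\qquad H_J\toas\FI,\qquad\sqrt{J}\,S_J\tod\mathcal{N}(0,\FI).
\end{equation}
The matrix $\FI$ is positive definite by (A2), since $w^\top\FI w=\sum_i\int\langle w,a\rangle^2\langle N,a\rangle^{-1}f_c\,dx$.

Now let $N+h\in\RR_+^K\setminus\{0\}$. Formula \eqref{eq:fraction} with $t=\langle h,u_{ij}\rangle$ gives
\begin{equation*}
\frac{a_{ij}}{\langle N+h,a_{ij}\rangle}=\frac{u_{ij}}{1+\langle h,u_{ij}\rangle}
=u_{ij}-\frac{u_{ij}u_{ij}^\top}{1+\langle h,u_{ij}\rangle}\,h.
\end{equation*}
Multiplying by $n_{ij}$, subtracting $a_{ij}$ and summing, we obtain
\begin{equation}\label{eq:identity}
\nabla\ell_J(N+h)=S_J-B_J(h)\,h,
\qquad
B_J(h):=\frac1J\sum_{i,j}\frac{n_{ij}\,u_{ij}u_{ij}^\top}{1+\langle h,u_{ij}\rangle}.
\end{equation}
Each denominator is positive, being equal to $\langle N+h,a_{ij}\rangle/\langle N,a_{ij}\rangle$, and differs from $1$ by at most $C\norm{h}$. Therefore
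\begin{equation}\label{eq:sandwich}
\frac{H_J}{1+C\norm{h}}\preceq B_J(h)\preceq\frac{H_J}{1-C\norm{h}},
\end{equation}
where only the upper bound requires $C\norm{h}<1$.

\subsection{Uniqueness and consistency}\label{app:consistency}

Let $c>0$ be half the smallest eigenvalue of $\FI$. By \eqref{eq:limits}, almost surely for all large $J$,
\begin{equation}\label{eq:event}
c\,\mathrm{Id}\preceq H_J\qquad\text{and}\qquad C\norm{S_J}\leq c/2.
\end{equation}
Take such a $J$. As $H_J$ is invertible, the vectors $a_{ij}$ with $n_{ij}>0$ span $\RR^K$, so $\ell_J$ is strictly concave. It tends to $-\infty$ at $0$ and at infinity in $\RR_+^K$. The maximizer $\widehat{N}_J$ thus exists, is nonzero and is unique.

Put $h_J:=\widehat{N}_J-N$. On the segment from $N$ to $\widehat{N}_J$, the function $\ell_J$ is largest at $\widehat{N}_J$, so $\langle\nabla\ell_J(\widehat{N}_J),h_J\rangle\geq0$. With \eqref{eq:identity} and the lower bound in \eqref{eq:sandwich}, this yields
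\begin{equation*}
\frac{c\norm{h_J}^2}{1+C\norm{h_J}}\leq h_J^\top B_J(h_J)\,h_J\leq\langle S_J,h_J\rangle\leq\norm{S_J}\,\norm{h_J}.
\end{equation*}
Hence $c\norm{h_J}\leq\norm{S_J}+C\norm{S_J}\norm{h_J}\leq\norm{S_J}+c\norm{h_J}/2$, that is,
\begin{equation}\label{eq:rate}
\norm{h_J}\leq\frac2c\norm{S_J}.
\end{equation}
Since $S_J\to0$ almost surely, this proves \eqref{eq:consistency}.

\subsection{Gaussian limit and confidence ellipsoids}\label{app:normal}

Write $B_J:=B_J(h_J)$. Almost surely $h_J\to0$ and $H_J\to\FI$, so \eqref{eq:sandwich} gives $B_J\to\FI$.

Assume that every $N_k$ is positive. Almost surely for all large $J$, the matrix $B_J$ is invertible and $\widehat{N}_J$ is interior to $\RR_+^K$, so that $\nabla\ell_J(\widehat{N}_J)=0$. Then \eqref{eq:identity} reads
\begin{equation*}
\sqrt{J}\,h_J=B_J^{-1}\sqrt{J}\,S_J.
\end{equation*}
By \eqref{eq:limits} and Slutsky's lemma, this converges in distribution to $\mathcal{N}(0,\FI^{-1})$, which is \eqref{eq:clt}. Consequently $J\norm{h_J}_\FI^2$ converges in distribution to $\norm{\FI^{1/2}Z}^2\sim\chi^2_K$, which gives \eqref{eq:ellipsoid}.\hfill$\square$

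\subsection{Empty subpopulations}\label{app:boundary}

Suppose that some coordinate of $N$ is zero. The bound \eqref{eq:rate} and the convergence $B_J\to\FI$ were proved for this case too. Recall that $\Pi(z)$ is the unique $p\in T$ such that $\langle\FI(z-p),g-p\rangle\leq0$ for all $g\in T$. As a projection onto a closed convex cone, $\Pi$ is continuous and positively homogeneous, and $\norm{\Pi(z)}_\FI\leq\norm{z}_\FI$.

We always have $h_J\in T$. Almost surely for all large $J$, the coordinates of $\widehat{N}_J$ are positive wherever those of $N$ are. For any $g\in T$, the point $\widehat{N}_J+t(g-h_J)$ then lies in $\RR_+^K\setminus\{0\}$ for small $t>0$. Optimality and \eqref{eq:identity} give $\langle S_J-B_Jh_J,g-h_J\rangle\leq0$. This means that $h_J=\Pi\big(h_J+\FI^{-1}(S_J-B_Jh_J)\big)$, or
\begin{equation*}
\sqrt{J}\,h_J=\Pi\Big(\FI^{-1}\sqrt{J}\,S_J+\FI^{-1}(\FI-B_J)\sqrt{J}\,h_J\Big).
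\end{equation*}
By \eqref{eq:limits} and \eqref{eq:rate}, $\sqrt{J}\,h_J$ is bounded in probability, so the last term inside $\Pi$ tends to $0$ in probability. The first term converges in distribution to $Z$. Hence $\sqrt{J}\,h_J$ converges in distribution to $\Pi(Z)$.

For the ellipsoid, the portmanteau theorem and the inequality $\norm{\Pi(z)}_\FI\leq\norm{z}_\FI$ give
\begin{equation*}
\liminf_{J\to\infty}\PP\big(J\norm{h_J}_\FI^2<q\big)\geq\PP\big(\norm{\Pi(Z)}_\FI^2<q\big)
\geq1-\varepsilon+\PP\big(\norm{\Pi(Z)}_\FI^2<q<\norm{Z}_\FI^2\big).
\end{equation*}
The last event requires $Z$ to lie in an open set. This set is nonempty: if $N_k=0$ and $e_k$ is the $k$-th basis vector, then $\Pi(-t\,\FI^{-1}e_k)=0$ for every $t>0$. The event thus has positive probability, and \eqref{eq:boundary} follows.\hfill$\square$

\subsection{Vanishing attendance}\label{app:vanishing}

Assume (A2), that every $N_k$ is positive, and that the $a_k(i,\cdot)$ are nonnegative and integrable. Assumption (A1) was used for two purposes, and we check both again.

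The first is to obtain the constant $C$ and the limits \eqref{eq:limits}. If $a_{ij}=0$, then $n_{ij}=0$ almost surely, and we set $u_{ij}:=0$. In all cases the $k$-th coordinate of $u_{ij}$ lies in $[0,1/N_k]$, which provides $C$. Together with the integrability of $a$, this makes $\FI$ finite, so \eqref{eq:limits} holds.

The second is to define $\ell_J$ and show that it has a maximizer. In every sum weighted by the $n_{ij}$, omit the terms with $n_{ij}=0$. Replace $\RR_+^K\setminus\{0\}$ by the set where the likelihood is positive,
\begin{equation*}
D:=\{\nu\in\RR_+^K:\ \langle\nu,a_{ij}\rangle>0\text{ whenever }n_{ij}>0\},
\end{equation*}
which is convex and contains $(0,\infty)^K$. Under \eqref{eq:event}, the $a_{ij}$ span $\RR^K$, so every coordinate of $\sum_{i,j}a_{ij}$ is positive. The likelihood is a polynomial times $\exp(-\langle\nu,\sum_{i,j}a_{ij}\rangle)$. It therefore tends to $0$ at infinity in $\RR_+^K$ and attains its maximum, necessarily in $D$. The rest of Appendices~\ref{app:score} to~\ref{app:normal} applies unchanged.\hfill$\square$

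\end{document}
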